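# Limit sets of smooth strictly differentially positive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper classifies the limit sets of $C^2$ maps whose differential sends every nonzero vector of a continuous cone field into the interior of that field. The dimension is arbitrary, the map need not be invertible, and closed conal curves and nonhyperbolic periodic orbits are allowed. The limit set of every precompact orbit is a periodic orbit, an attracting cycle of circles with quasi-periodic dynamics, or an infinite set on which all ergodic measures, except finitely many periodic ones, have a positive Lyapunov exponent. For almost every initial condition, and for a generic one, a limit set of the third kind has positive topological entropy and is, up to finitely many points, a union of Perron–Frobenius arcs. Both statements fail in class $C^{1+\nu}$, $\nu<1$. The results extend the limit set theorem of Forni and Sepulchre from autonomous flows to discrete-time and periodically forced systems, and sharpen it for flows.

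## I. Introduction

A system is differentially positive if its variational equation preserves a field of cones. Forni and Sepulchre [1] introduced the notion and proved a dichotomy for bounded trajectories of autonomous flows that contract the cones strictly [1, Theorem 4]. Either the velocity follows the Perron–Frobenius direction on the limit set, which is then a fixed point, a cycle, or a set of fixed points and connecting arcs; or it does not, and along each trajectory of the limit set the linearization is unbounded or the velocity tends to zero. They conjectured that almost every limit set has one of the three simple forms.

The dichotomy rests on the fact that the velocity solves the variational equation. Discrete-time and periodically forced systems have no such solution, and the theorem does not cover them. Even for flows, it does not describe what a typical trajectory does in the second case.

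The present paper treats both questions for $C^2$ maps that send nonzero cone vectors into the interior of the cones. Theorem 1 sorts the limit sets of all precompact orbits into three kinds. Theorem 2 shows that almost every precompact orbit is asymptotically periodic, is asymptotically quasi-periodic, or has a limit set of positive entropy that is filled, up to finitely many points, by Perron–Frobenius arcs. Nothing is assumed about the global conal order, invertibility, or the periodic orbits. For autonomous flows, connecting arcs along the Perron–Frobenius direction are excluded from limit sets, and unbounded growth is improved to uniform exponential growth.

The known results on typical behavior rely on a global order. For strongly monotone systems they are due to Hirsch [2] in continuous time, and to Poláčik and Tereščák [3] and Wang, Yao and Zhang [4] in discrete time. Niu and Wang [5] and Niu, Wang and Zhang [6] prove generic and almost sure convergence for flows on globally orderable manifolds, under further hypotheses on the order and the metric. Closed conal curves are allowed in [7], which describes the order structure of recurrent sets of flows on homogeneous spaces.

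A second line of work concerns dominated splittings. Our theorems are modelled on those of Mañé in dimension one [8] and of Pujals and Sambarino for surface diffeomorphisms [9], [10]. In higher dimension, uniform expansion of a dominating line bundle, in the absence of nonexpanding periodic orbits and invariant circles, was announced for diffeomorphisms by Crovisier, Pujals and Sambarino [11]. A recent theorem for chain classes containing a saddle, for smooth diffeomorphisms whose periodic orbits are all hyperbolic, is stated in [12]. The last assertion of Theorem 1 is of this type, and no novelty is claimed for it in the case of diffeomorphisms. When expansion is uniform, positive entropy also follows for diffeomorphisms from [13, Theorem F]. That inequality gives no positive bound if the orbit spends most of its time near neutral periodic points, a case included here.

The proofs borrow the distortion estimate of Denjoy and Schwartz [14], the selection of times of Pliss [15], and, from [8], [9], the density argument, the use of disjointness to bound sums of lengths, and the separate treatment of minimal sets. The Markov boxes of [9] are replaced by a descent in time along a single orbit (Lemmas 8 and 9).

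Section II presents the three behaviors on examples and Section III fixes the setting. The results are stated in Sections IV and V, and applied to forced pendula in Section VI. All proofs are collected in the appendix.

## II. The three behaviors in a nutshell

A circle map with positive derivative preserves the field of positive half-lines. This class already contains attracting periodic orbits and irrational rotations. It also contains
$$x^+=2x-\tfrac1{2\pi}\sin 2\pi x \pmod 1,$$
whose typical orbits are dense although the fixed point $0$ has derivative one. A chaotic limit set therefore need not be uniformly expanding.

The automorphism of the two-torus with matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ strictly preserves the positive quadrant. Its suspension flow strictly preserves a cone around the unstable direction, and almost every trajectory is dense. Hence a chaotic alternative is needed for flows as well.

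Smoothness matters. For each $\nu<1$ there is a $C^{1+\nu}$ circle diffeomorphism whose only limit set is a minimal Cantor set, with zero entropy and zero exponent [16]. It violates both theorems below.

## III. Preliminaries and basic assumptions

Let $\mathcal X$ be a smooth finite-dimensional Riemannian manifold. Each tangent space carries a closed, convex, pointed cone $\mathcal K(x)$ with nonempty interior. The field is *continuous*: in $T\mathcal X$, the set $\{v\in\mathcal K(x)\}$ is closed and the set $\{v\in\operatorname{int}\mathcal K(x)\}$ is open.

**Assumption 1.** The map $f:\mathcal X\to\mathcal X$ is $C^2$, and for all $x$,
$$\partial f(x)\big(\mathcal K(x)\setminus\{0\}\big)\subseteq\operatorname{int}\mathcal K(f(x)).$$

If only an iterate of $f$ has this property, the results apply to that iterate.

We write $y_n=f^n(y)$ and $a_n(y)=\|\partial f^n(y)\|$. The *exponent* of a compactly supported ergodic measure $\mu$ is $\lim\frac1n\int\log a_n\,d\mu$. A periodic point is *neutral* if its orbit has exponent zero. A compact invariant set is *expanding* if there are $c,\alpha>0$ such that $|\partial f^n(y)v|\ge ce^{\alpha n}|v|$ for all its points $y$, all $v\in\mathcal K(y)$ and all $n\ge0$.

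A *conal arc* is a nonconstant Lipschitz curve with $\dot\gamma\in\mathcal K(\gamma)$ almost everywhere. Its length is $|\gamma|$. A *Perron–Frobenius arc* of a set $\Lambda$ is an arc which, for every $n\geq0$, is the image under $f^n$ of a conal arc in $\Lambda$. For a diffeomorphism, such an arc is tangent to the Perron–Frobenius vector field of [1].

**Definition 1.** A *quasi-periodic attractor* is a finite union $\Lambda$ of disjoint $C^1$ conal circles with the following properties. The map $f$ permutes the circles cyclically, and the return map to each is conjugate to an irrational rotation. Every orbit starting in some neighborhood of $\Lambda$ approaches an orbit in $\Lambda$, with a uniform exponential bound.

## IV. Limit sets of differentially positive maps

### A. Behavior trichotomy

**Theorem 1.** Under Assumption 1, let $\xi$ have a precompact forward orbit and let $\Lambda=\omega(\xi)$. Exactly one of the following holds.

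1. $\Lambda$ is a periodic orbit.
2. $\Lambda$ is a quasi-periodic attractor.
3. $\Lambda$ is infinite, the set $\mathcal N$ of its neutral periodic points is finite, and for every open set $\mathcal U\supseteq\mathcal N$ there is $B$ such that
$$\sum_{m=0}^{t}a_m(\xi)\le B\,a_t(\xi)\qquad\text{whenever } f^t(\xi)\notin\mathcal U. \tag{1}$$

In case 3, $\limsup_{t\to\infty}|\partial f^t(\xi)v|=\infty$ for every nonzero $v\in\mathcal K(\xi)$, and every ergodic measure on $\Lambda$ that is not carried by $\mathcal N$ has positive exponent. If moreover $\mathcal N=\emptyset$, then $\Lambda$ is expanding.

By (1), at any time spent away from finitely many points, the current sensitivity is comparable to the sum of all past sensitivities. This lets the dynamics magnify a short conal arc through $\xi$ to a definite size with bounded distortion, which leads to the next result.

### B. Typical limit sets

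**Theorem 2.** Under Assumption 1, there is a residual set $\mathcal T\subseteq\mathcal X$ of full Lebesgue measure such that, for every $\xi\in\mathcal T$ with precompact forward orbit, $\Lambda=\omega(\xi)$ satisfies one of the following.

1. $\Lambda$ is a periodic orbit with nonpositive exponent.
2. $\Lambda$ is a quasi-periodic attractor.
3. $f|_\Lambda$ has positive topological entropy, and every point of $\Lambda$ outside the finite set $\mathcal N$ lies on a Perron–Frobenius arc of $\Lambda$. The length of each such arc grows exponentially under iteration.

**Corollary 1.** Under Assumption 1, let $\xi\in\mathcal T$ have a precompact forward orbit.

- If $f$ has zero entropy on every compact invariant set, then $\omega(\xi)$ is a periodic orbit or a quasi-periodic attractor.
- If $\mathcal X$ contains no closed conal curve, then $\omega(\xi)$ is a periodic orbit with nonpositive exponent.

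The second item carries the finite-dimensional $C^2$ case of the typical convergence theorems of [3], [4] over to cone fields on manifolds.

## V. Continuous-time systems

Consider a forward complete $C^2$ system with a periodic input, strictly differentially positive in the sense of [1] for a continuous cone field. Its period map has an invertible differential, so some power of it satisfies Assumption 1. Theorems 1 and 2 then classify the sampled responses. For autonomous systems more can be said.

**Corollary 2.** Let $\psi_t$ be the flow of a forward complete $C^2$ vector field $F$. Suppose that $\partial\psi_t$ preserves $\mathcal K$ for $t\ge0$ and that $f=\psi_T$ satisfies Assumption 1 for some $T>0$. The limit set $\Omega$ of a precompact trajectory is a fixed point, or an exponentially attracting limit cycle, or else there are $c,\alpha>0$ such that
$$|\partial\psi_t(x)v|\ge ce^{\alpha t}|v|\qquad(x\in\Omega,\ v\in\mathcal K(x),\ t\ge0).$$
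For initial conditions in $\mathcal T$, a limit set of the last kind is a union of Perron–Frobenius arcs and has positive entropy.

In the last case $F(x)$ cannot be a nonzero vector of $\pm\mathcal K(x)$, because $F$ is bounded on $\Omega$. So the connecting arcs allowed by [1, Theorem 4(i)] never occur. The expansion holds at every point of $\Omega$, including those whose velocity tends to zero, which [1, Theorem 4(ii)] leaves aside.

## VI. Extended example: periodically forced pendula

Consider the network
$$\ddot\vartheta_i+k\dot\vartheta_i=G_i:=-\sin\vartheta_i+\sum_{j\neq i}w_{ij}(\vartheta_j-\vartheta_i)+u_i(t),\qquad 1\le i\le n.$$
The weights $w_{ij}=w_{ji}\ge0$ define a connected graph, the torques are continuous with a common period, and $k>2(1+\max_i\sum_jw_{ij})^{1/2}$. As in [17], set $p_i=\vartheta_i+\frac2k\dot\vartheta_i$. Then
$$\dot\vartheta_i=\tfrac k2(p_i-\vartheta_i),\qquad \dot p_i=\tfrac k2(\vartheta_i-p_i)+\tfrac2kG_i .$$
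The Jacobian is Metzler and irreducible. The period map therefore satisfies Assumption 1 for the positive orthant on $\mathbb R^{2n}/2\pi\mathbb Z\mathbf 1$. All orbits are precompact, since the linear part is exponentially stable modulo $\mathbf 1$ and the other terms are bounded.

A conal arc lifts to a componentwise nondecreasing curve from some $y$ to some $z\le y+2\pi m\mathbf 1$, $m\in\mathbb N$. The dynamics preserves this inequality, so the iterates of the arc have bounded length. This excludes case 3 of Theorem 2. For every choice of periodic torques, almost every motion is thus asymptotically periodic or quasi-periodic.

## VII. Conclusions

Under Assumption 1, a typical precompact orbit is asymptotically periodic, asymptotically quasi-periodic, or accumulates on a set of positive entropy. Simple behavior can therefore be established by bounding the growth of conal arcs. The statistics of typical orbits in the chaotic case, and the response to inputs that are not periodic, are not addressed here.

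## Appendix

### A. Local estimates

We may assume that $\mathcal X$ is open in a Euclidean space. Indeed, embed $\mathcal X$, and let $\pi$ be the nearest-point retraction. Let $\Pi$ be the orthogonal projection on $T_{\pi(x)}\mathcal X$, and $l$ a continuous one-form that is positive on nonzero cone vectors. The map $f\circ\pi$ and the cones
$$\{v:\ \Pi v\in\mathcal K(\pi(x)),\ |v-\Pi v|\le l(\Pi v)\}$$
satisfy Assumption 1 on a neighborhood of $\mathcal X$, and the dynamics on $\mathcal X$ is unchanged.

Fix $\xi$, put $x_t=f^t(\xi)$ and $\Lambda=\omega(\xi)$, and let $\mathcal C$ be a compact neighborhood of the orbit closure. All scales below are small enough for the points considered to lie in $\mathcal C$. The letter $C$ denotes constants that depend only on $f,\mathcal K,\mathcal C$, and $\asymp$ means equality up to such a factor.

Given $r_0,\kappa\in(0,1)$, let $\mathcal K^+(y)$ be the closed convex hull of the cones $\mathcal K(z)$, $|z-y|<r_0$. A vector $v\ne0$ is *deep* at $y$ if the closed ball of radius $\kappa|v|$ about $v$ lies in each of these cones. A matrix is *admissible* at $y$ if it is an average of the matrices $\partial f(z)$, $|z-y|<r_0$. By compactness we can choose $r_0,\kappa$ so that, at every $y\in\mathcal C$:

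- deep vectors exist;
- some linear form $l_y$ of norm one satisfies $l_y(v)\ge\kappa|v|$ on $\mathcal K^+(y)$;
- if $A$ is admissible and $0\ne v\in\mathcal K^+(y)$, then $Av$ is deep at $f(y)$ and $|Av|\ge\kappa|v|$.

**Lemma 1.** There is $\theta\in(0,1)$ such that the following holds for products $\Phi=A_{n-1}\cdots A_0$ and $\Phi'=A'_{n-1}\cdots A'_0$ with $A_m,A'_m$ admissible at $y_m$.

(a) $|\Phi v|\asymp\|\Phi\||v|$ for $v\in\mathcal K^+(y)$.

(b) $\|\Phi'\|\le C\|\Phi\|\exp\big(C\sum_m\|A_m-A'_m\|\big)$.

(c) The cone $\Phi\mathcal K^+(y)$ has angular diameter at most $C\theta^n$. If neither of $\pm\Phi u$ is deep at $y_n$, then $|\Phi u|\le C\theta^n\|\Phi\||u|$.

*Proof.* (a) Write $\Phi=RA_0$. For a unit vector $e$, both vectors $\Phi v\pm\kappa|A_0v|Re$ lie in $\mathcal K^+(y_n)$. Applying $l_{y_n}$ to their sum bounds their norms by $2|\Phi v|/\kappa$. Hence $\|R\||v|\le C|\Phi v|$.

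(b) Put $c_m=1+\kappa^{-2}\|A_m-A_m'\|$. Then $c_mA_m-A'_m$ maps $\mathcal K^+(y_m)$ into $\mathcal K^+(y_{m+1})$. By induction, $(\prod c_m)\Phi v-\Phi'v\in\mathcal K^+(y_n)$ for $v\in\mathcal K^+(y)$. Apply $l_{y_n}$ and (a).

(c) The deep vectors have uniformly bounded diameter in the Hilbert metric of $\mathcal K^+$. A positive linear map whose image has diameter $d$ contracts this metric by the factor $\tanh(d/4)$ [18]. Angles are at most $C$ times Hilbert distances, which gives the first claim.

For the second, we may assume $n\ge2$ and $\Phi u\neq0$. Write $u=v-v'$ with nonzero $v,v'\in\mathcal K^+(y)$ of norm at most $C|u|$, and let $\Phi=A_{n-1}\Psi$. The vector $\Psi u$ lies outside $\pm\mathcal K^+(y_{n-1})$, so its distance to the line through the deep vector $\Psi v$ is at least $|\Psi u|/C$. That distance is also at most $C\theta^n|\Psi v'|\le C\theta^n\|\Phi\||u|$. ∎

Put $\lambda=\theta^{-1/8}$ and $\zeta=\theta\lambda^4<1$. Fix $r$ much smaller than $r_0$, and call two points *close* if their distance is less than $r$.

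Write $y\prec z$ if a piecewise $C^1$ curve of length less than $r_0$, with derivative in the interior of the cones, runs from $y$ to $z$. Two points are *ordered* if they are related in either direction. The relation is open, and it holds if $y,z$ are close and $z-y$ is deep at $y$.

Applying $l_y$ shows that a conal arc in $B(y,r_0)$ is at most $1/\kappa$ times as long as its chord. Moreover, for close points, $z_1-y_1=A(z-y)$ with $A$ admissible and $\|A-\partial f(y)\|\le C|z-y|$. This gives two rules for close pairs:

- **(O1)** If $y\prec z$, then $y_1\prec z_1$ and $z_1-y_1$ is deep at $y_1$.
- **(O2)** If $y\prec z\prec w$, then $y\prec w$ and $|z-y|+|w-z|\le|w-y|/\kappa$.

In particular, if $y\prec z\prec w$ with both pairs close, and the orbits of $y$ and $w$ stay within a small distance $\varepsilon$, then the orbit of $z$ stays within $\varepsilon/\kappa$ of both. We call this *trapping*.

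Lemma 1(a) gives $|f^nI|\asymp\int_Ia_n$ for conal arcs $I$, and
$$a_{m+n}(y)\asymp a_m(y)\,a_n(y_m). \tag{2}$$
Suppose $y_k,z_k$ are close for $k<n$, and put $\Delta=C\exp(C\sum_{k<n}|z_k-y_k|)$. We take $r$ so small that $\Delta\le C\lambda^n$. Lemma 1 yields
$$a_n(z)\le\Delta a_n(y),\qquad |z_n-y_n|\le\Delta a_n(y)|z-y|, \tag{3}$$
$$|z_n-y_n|\ge\Delta^{-1}a_n(y)|z-y|\quad\text{if $y,z$ are ordered}, \tag{4}$$
$$|z_n-y_n|\le\Delta\theta^na_n(y)|z-y|\quad\text{if $y_n,z_n$ are close and unordered}. \tag{5}$$
Induction on (3) provides $\sigma_0>0$ such that
$$|z-y|\sum_{k\le n}a_k(y)\le\sigma_0\ \Longrightarrow\ y_k,z_k\text{ are close and }a_k(z)\asymp a_k(y)\text{ for }k\le n. \tag{6}$$

By (2), the semi-uniform subadditive ergodic theorem [19] applies from both sides. On a compact invariant set, $\frac1n\max\log a_n$ and $\frac1n\min\log a_n$ converge to the largest and smallest exponents of its ergodic measures, and both are attained. Thus the set is expanding if all these exponents are positive.

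Given a horizon $n\le\infty$, say that $z$ *leads* $y$, and that $y$ *trails* $z$, if $y_k\prec z_k$ for some $k\le n$ and the orbits are close up to time $k$. Leading and trailing are open conditions and exclude each other. The points are *level* if their orbits are close and unordered at all times $k\le n$.

**Lemma 2.** Suppose $a_k(y)\le M\lambda^{2k}$ for $k\le n$, and $|z-y|$ is small enough in terms of $M$. Then $z$ leads, trails, or is level with $y$. As long as the orbits are unordered,
$$|z_k-y_k|\le C(\theta\lambda)^ka_k(y)|z-y|\le CM\zeta^k|z-y|. \tag{7}$$

*Proof.* The bound at time $k$ makes the orbits close at time $k+1$. If they are still unordered, (5) gives the bound at time $k+1$. ∎

The next lemma says that iterates of large total length must overlap.

**Lemma 3.** There are constants $\rho>0$ and $C_0>1$ with the following property. Let $I_0$ be a conal arc starting at $y$, let $I_m=f^mI_0$, and put $\ell_m=|I_m|$. Suppose
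$$\max_{m\le n}\ell_m\le\rho,\qquad\sum_{m\le n}\ell_m\ge C_0,\qquad\sum_{n-D<m\le n}\ell_m\le1 .$$
Then there are a point $z$ and indices $i<j\le n-D$ such that, for each $m\in\{i,j\}$, we have $y_n\prec z_{n-m}$, and some $u\in I_m$ satisfies $|z_k-u_k|\le C\zeta^k$ for $k\le n-m$.

*Proof.* Call $j$ a *Pliss index* if $\ell_{j+k}\le\lambda^k\ell_j$ for all $k\le n-j$. For any $m$, an index $j\in[m,n]$ maximizing $\lambda^{-j}\ell_j$ is a Pliss index, and $\ell_m\le\lambda^{m-j}\ell_j$. So the Pliss indices carry at least the fraction $1-1/\lambda$ of the total length.

Let $j$ be a Pliss index and use the horizon $n-j$. On $I_j$ we have $a_k\le C\lambda^k\ell_{j+k}/\ell_j\le C\lambda^{2k}$. For small $\rho$, Lemma 2 applies to points within $8\rho/\kappa$ of a point of $I_j$. A level pair of this kind is at distance at most
$$e_k:=C_1\rho(\theta\lambda^2)^k\ell_{j+k}/\ell_j\le C_1\rho\zeta^k$$
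at time $k$. Call $j$ *useful* if $j\le n-D$ and $e_k\le\kappa\ell_{j+k}/4$ for some $k\le n-j$. Any other Pliss index $j\le n-D$ has $\ell_j\le C(\theta\lambda^2)^{n-j}$. The useful indices therefore carry total length at least $(1-1/\lambda)C_0-C$.

Fix a finite $\rho$-net of $\mathcal C$. Center at each of its points a segment of half-length $4\rho/\kappa$ with a deep direction. For useful $j$, take such a segment $\Gamma$ centered within $\rho$ of $y_j$. Its last point leads, and its first point trails, every point of $I_j$.

Let $y^-,y^+$ be the initial and final points of $I_j$. Let $z^-$ be the last point of $\Gamma$ that does not lead $y^-$, and $z^+$ the first that does not trail $y^+$. By openness, $z^\pm$ is level with $y^\pm$. Let $J_j$ be the segment between $z^-$ and $z^+$, and let $k$ be the first time with $e_k\le\kappa\ell_{j+k}/4$.

Comparing lengths with chords gives, inductively, $|f^sJ_j|\le C(\ell_{j+s}+e_s)$ for $s\le k$. For $s<k$ the right side is at most $C\rho\zeta^s$. Hence, by (3), $a_k\asymp\ell_{j+k}/\ell_j$ on $J_j$. Also,
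$$l_{y_{j+k}}(z^+_k-z^-_k)\ge\kappa\ell_{j+k}-2e_k\ge\kappa\ell_{j+k}/2 .$$
It follows that $z^-$ precedes $z^+$ on $\Gamma$ and that $|J_j|\ge\ell_j/C$.

An interior point $z$ of $J_j$ leads $y^-$ and trails $y^+$. As $I_j$ is connected, $z$ is level with some $u\in I_j$. Its orbit thus stays close to that of $y^-$, and $y_n\prec z_{n-j}$ by (O1). Finally, the segments $\Gamma$ have a fixed total length. If $C_0$ is large, two of the $J_j$ share an interior point. ∎

**Lemma 4.** Let $A=\sum_{m\le n}a_m(y)$, and suppose $\max_{m\le n}a_m(y)/A$ is below a sufficiently small constant. Then there is a segment $I_0$ starting at $y$ in a deep direction, with $\sum_{m\le n}\ell_m=2C_0$ and $\ell_m\le\rho$, such that every subsegment $I'$ satisfies
$$|f^mI'|\asymp\frac{|I'|}{|I_0|}\,\frac{a_m(y)}A\qquad(m\le n).$$

*Proof.* Increase $|I_0|$ from zero. As long as $\sum\ell_m\le2C_0$ and $\max\ell_m\le\rho$, (3) gives $a_m\asymp a_m(y)$ on $I_0$. Then $\ell_m\le Ca_m(y)/A<\rho$. So the first of the two constraints is the one that is reached. ∎

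### B. Proofs of Section IV

We first identify the two simple behaviors.

**Lemma 5.** If $\Lambda$ is not a periodic orbit, then for every $M$ there is $k$ such that $\sum_{m\le k}a_m\ge M$ on a neighborhood of $\Lambda$.

*Proof.* By compactness it suffices to show $\sum_ma_m(y)=\infty$ for each $y\in\Lambda$. Otherwise, by (6), $a_m\to0$ uniformly on a closed ball about $y$. The orbit of $\xi$ visits the concentric ball of half the radius infinitely often. So some $f^m$ is a contraction of the ball into itself, and $\Lambda$ is a periodic orbit. ∎

**Lemma 6.** Suppose that for every $\varepsilon>0$ there are points $p^1\prec p^2\prec p^3\prec p^4$ in $\Lambda$ whose forward orbits stay within $\varepsilon$ of each other. Then $\Lambda$ is a quasi-periodic attractor.

*Proof.* The orbit of $\xi$ passes near $p^2$ and later near $p^3$, and also in the opposite order. By trapping there are $q,q'\ge1$ such that $x_{t+q'}\prec x_t\prec x_{t+q}$ for all large $t$, with distances at most $C\varepsilon$.

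If $\Lambda$ had a periodic point, both $f^q$ and $f^{q'}$ would fix it for small $\varepsilon$. For $x_t$ near enough to it, (O2) would give $x_t\prec x_{t+qq'}\prec x_t$, which is impossible. So $\Lambda$ has no periodic point. Passing to the limit in the deep differences gives
$$y_{q'}\prec y\prec y_q,\qquad |y_q-y|+|y_{q'}-y|\le C\varepsilon\qquad(y\in\Lambda). \tag{8}$$
Since $\min_\Lambda|y_q-y|>0$, (4) gives $a_n\le M\lambda^n$ on $\Lambda$ for some $M$. As $\varepsilon\to0$ we have $q\to\infty$ and $f^q\to\mathrm{id}$ on $\Lambda$. Hence distinct points of $\Lambda$ never have asymptotic orbits. In particular $f|_\Lambda$ is a homeomorphism.

Distinct points of $\Lambda$ at a small enough distance are ordered. Otherwise, take unordered pairs of distinct points with distance tending to zero, and iterate them backwards. By (5), their distance eventually exceeds $r/2$. Stop one step earlier. The number of steps tends to infinity, and the distance reached is bounded below, both by uniform continuity of $(f|_\Lambda)^{-1}$. A limit of the stopped pairs consists of distinct level points. These are asymptotic by (5), a contradiction.

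Thus, near $p\in\Lambda$, the form $l_p$ embeds $\Lambda$ in the real line and preserves the order. By (8), every point is accumulated from both sides, so the image has no gaps. Therefore $\Lambda$ is a compact one-manifold without boundary, that is, a finite union of circles. Short chords near $p$ are images of ordered chords near $(f|_\Lambda)^{-n}(p)$. By Lemma 1(c) their directions converge as their endpoints tend to $p$. The circles are thus $C^1$ and conal.

A limit set cannot be split into two disjoint nonempty closed invariant sets, so the circles are permuted cyclically. The return map has no periodic point and all its points are recurrent. By Poincaré's classification it is conjugate to an irrational rotation.

Finally, a point near $p$ leads one end, and trails the other end, of a short arc of $\Lambda$ around $p$. It is level with a point of this arc, and (7) gives the exponential attraction. ∎

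**Lemma 7.** Suppose $\Lambda$ is not a quasi-periodic attractor. There are $\alpha,\beta_0>0$ and numbers $c_Q>0$, $Q\ge1$, such that the following holds for every conal arc $I\subseteq\Lambda$.

(a) $\liminf_n e^{-2\alpha n}|f^nI|>0$, and $f|_\Lambda$ has entropy at least $2\alpha$.

(b) For all $Q$ and $M$ there are $u\in I$ and $m$ with
$$a_m(u)\ge M,\qquad\sum_{k\le m}a_k(u)\le\beta_0a_m(u),\qquad|f^{Q!}(u_m)-u_m|>c_Q .$$

*Proof.* (a) Distinct points on the image of a short conal arc are ordered. By Lemma 6, there is $\delta\in(0,r)$ such that every conal arc in $\Lambda$ has an iterate of diameter greater than $\delta$.

Conal arcs of a fixed small length, parametrized by arclength, form a precompact family whose limits are conal arcs. Hence there is $n_0$ such that every conal arc in $\Lambda$ of length $\delta/4$ exceeds length $\delta$ within $n_0$ steps. In that iterate choose a piece of length $\delta$, and keep its first and last quarters. They are at least $\kappa\delta/2$ apart.

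Repeat this on each quarter, stopping each branch at its last subdivision not later than time $n$. We obtain at least $2^{\lfloor n/n_0\rfloor}$ subarcs. Any two are $\kappa\delta/2$ apart at some time up to $n$, and each has length at least $\kappa^{n_0}\delta/4$ at time $n$. Take $2\alpha=(\log2)/n_0$.

(b) By (a), for large $n$ some $w\in I$ has $a_n(w)\ge ce^{2\alpha n}$, with $c>0$ independent of $n$. Let $m\le n$ maximize $e^{-\alpha m}a_m(w)$. Then
$$a_m(w)\ge ce^{\alpha n},\qquad\sum_{k\le m}a_k(w)\le a_m(w)/(1-e^{-\alpha}).$$
Let $J\subseteq I$ be a subarc containing $w$ of length $\sigma_0(1-e^{-\alpha})/a_m(w)$. By (6), for large $n$ all its points satisfy the first two inequalities, and $|f^mJ|$ is bounded below independently of $I$ and $n$.

By (a), no conal arc in $\Lambda$ is fixed pointwise by $f^{Q!}$. By compactness, $f^mJ$ contains a point moved by more than a uniform $c_Q>0$. ∎

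From now on, $a_t$ without argument means $a_t(\xi)$. Define
$$b_t=\sum_{m=0}^t\frac{a_m}{a_t},\qquad b_t^L=\sum_{m=\max(0,t-L)}^t\frac{a_m}{a_t},\qquad d_L(t,t')=\sum_{k=0}^L|x_{t-k}-x_{t'-k}| .$$
Note that $b_{t+1}\asymp b_t$. By (2) and (3), there is $C_*\geq1$ such that $d_L(t,t')<r$ implies $b_{t'}^L\le C_*b_t^L$.

In Lemmas 8 and 9, $\Lambda$ is neither a periodic orbit nor a quasi-periodic attractor. A constant $\varepsilon_0\in(0,1/4]$, depending only on $f,\mathcal K,\mathcal C$, is chosen in the next proof. For $\beta\ge1$, Lemma 5 provides $Q(\beta)\geq1$ such that
$$\sum_{k=0}^{Q(\beta)}a_{m+k}\ge\frac\beta{\varepsilon_0}\,a_m\quad\text{for all large }m. \tag{9}$$
Put $\phi_\beta(x)=|f^{Q(\beta)!}(x)-x|$.

The next lemma starts from a time at which $b_t$ is large although its recent part $b^L_t$ is not. It finds an earlier time of the same kind, at which the orbit is slightly ahead.

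**Lemma 8.** Fix $\beta\ge1$ and $c>0$. For every small $h>0$ there is $L_0$ with the following property. If $L\ge L_0$ and
$$b_t\ge L,\qquad b_t^L\le\beta,\qquad\phi_\beta(x_t)\ge c,$$
then there is $t'\in[L,t)$ such that $b_{t'}\ge2b_t$, $d_L(t,t')\le C\beta h$, and the segment from $x_t$ to $x_{t'}$ is conal, of length at least $h/C$.

*Proof.* Let $s$ be the largest index with $A:=\sum_{m=s}^ta_m\ge a_t/h$. It exists when $L\ge1/h$. We have $A\le Ca_t/h$, and $s<t-L$ when $h<1/\beta$. Since $L\le b_t\le C(b_s+1)/h$, the index $s$ tends to infinity with $L$. Thus Lemma 5 and (9) give, with $Q=Q(\beta)$,
$$\frac{a_m}{a_t}\le\begin{cases}\varepsilon_L,& s\le m\le t-L,\\ \varepsilon_0,& s\le m\le t-Q,\\ \beta,& s\le m\le t,\end{cases} \tag{10}$$
where $\varepsilon_L\to0$ as $L\to\infty$ for fixed $h$.

Apply Lemma 4 to $x_s,\dots,x_t$, indexing the arcs by the same times. Then $\ell_m=|I_m|\asymp ha_m/a_t$. Remove from $I_s$ a small constant fraction at its initial end. The remaining arcs $I'_m$ have total length at least $C_0$. For $w\in I'_t$, the vector $w-x_t$ is deep and has norm at least $h/C$.

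Choose $D'$ with $\zeta^{D'}\le h$. The last $L+D'$ lengths sum to at most $Ch(\beta+D'\varepsilon_L)\le1$. Lemma 3 gives $i<j\le t-L-D'$ and points $u\in I_i'$, $u'\in I'_j$ with $|u_k-u_k'|\le C\zeta^k$ for $k\le t-j$. Set $t'=t-(j-i)$, so that $t'-L\geq s$. Then
$$|x_{t'-k}-x_{t-k}|\le\ell_{t'-k}+\ell_{t-k}+Ch\zeta^{L-k}\le C\beta h\qquad(0\le k\le L). \tag{11}$$

If $t-t'\le Q$, then $t-t'$ divides $Q!$, and $\phi_\beta(x_t)$ is at most $|x_t-x_{t'}|$ times a constant depending on $Q$. For small $h$ this contradicts $\phi_\beta(x_t)\ge c$. So $t-t'>Q$, and $a_{t'}\le\varepsilon_0a_t$ by (10).

The three conclusions follow. First, $b_t\le C/h+\varepsilon_0b_{t'}$, so $b_{t'}\ge2b_t$ for large $L$.

Second, the distances in (11) have sum at most $4C_0+Ch$. By (2) and (3), $a_{t'-k}/a_{t'}\asymp a_{t-k}/a_t$. Hence $\ell_{t'-k}\le C\ell_{t-k}$, and summing (11) again gives $d_L(t,t')\le C\beta h$.

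Third, the point $w=u'_{t-j}\in I'_t$ satisfies $|x_{t'}-w|\le Ch(\varepsilon_0+\zeta^L)$. We fix $\varepsilon_0$ so that, for large $L$, this is at most $\kappa|w-x_t|/2$. As $w-x_t$ is deep, the segment has the stated properties. ∎

Let $\mathcal B$ be the set of limits of $x_t$ along sequences of times with $b_t\to\infty$. It is a compact, possibly empty, subset of $\Lambda$, and $f(\mathcal B)=\mathcal B$. A complete orbit $(y_n)_{n\in\mathbb Z}$ is *summable* if $\sum_{n\ge0}1/a_n(y_{-n})<\infty$. This property is invariant under shifts.

**Lemma 9.** Every summable complete orbit in $\mathcal B$ is periodic.

*Proof.* Call $t$ a *$(\beta,c,L)$-time* if $b_t\ge L$, $b^L_t\le\beta$ and $\phi_{C_*\beta}(x_t)\ge c$. We claim that there are $\beta_*,c_*$, independent of $\beta,c$, with the following property. If $(\beta,c,L)$-times $t_L$ are given for infinitely many $L$, then infinitely many of the $t_L$ are preceded by a strictly earlier $(\beta_*,c_*,L)$-time.

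Starting from $t_L$, apply Lemma 8 with parameters $(C_*\beta,c/2)$ a total of $\lfloor\tau/h\rfloor$ times. Here $\tau>0$ is fixed and small in terms of $\beta,c$. The accumulated $d_L$-distance is at most $CC_*\beta\tau$, so the hypotheses of the lemma persist. Let $h\to0$ slowly enough, as $L\to\infty$, that $L\ge L_0$.

The points obtained are the vertices of a conal polygon. Its length lies between $\tau/C$ and $r$, its sides tend to zero, and all the times involved tend to infinity. Along a subsequence the polygons converge to a conal arc in $\Lambda$.

Apply Lemma 7(b) to a subarc that avoids the initial point, obtaining $u$ and $m$. The parameters $Q,M$ are specified below. Choose vertices $x_{t'}\to u$. The number of steps from $t_L$ to $t'$ tends to infinity, and so do $t_L-t'$ and $b_{t'}/b_{t_L}$. For large $L$, the time $t''=t'+m$ therefore satisfies $t''<t_L$ and $b_{t''}\ge L$. Moreover,
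$$b^L_{t''}\le\sum_{k=0}^m\frac{a_{t'+k}}{a_{t''}}+\frac{a_{t'}}{a_{t''}}\,b^L_{t'}\le C_2\beta_0+\frac{C_2C_*\beta}M,$$
where $C_2$ comes from (2). Take
$$\beta_*=C_2\beta_0+1,\qquad M=C_2C_*\beta,\qquad Q=Q(C_*\beta_*),\qquad c_*=c_Q.$$
Then $t''$ is a $(\beta_*,c_*,L)$-time for large $L$. This proves the claim.

The claim cannot hold for the *first* $(\beta_*,c_*,L)$-times. So such times exist for only finitely many $L$. By the claim again, the same is true for every pair $(\beta,c)$.

Now let $(y_n)$ be a summable nonperiodic orbit in $\mathcal B$. Not all its points are periodic, so after a shift $y_0$ is not. Put $\beta=C\sum_n1/a_n(y_{-n})$ and $c=\phi_{C_*\beta}(y_0)/2>0$. For each $L$ there are times with $x_{t-L}\to y_{-L}$ and $b_t\to\infty$. By (2) they are eventually $(\beta,c,L)$-times, a contradiction. ∎

The last lemma uses a theorem of Mañé [20]: a compact metric space that carries a minimal expansive homeomorphism is zero-dimensional.

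**Lemma 10.** Let $\Lambda_0\subseteq\Lambda$ be a minimal set on which $a_n\le M\lambda^n$. If $\Lambda_0$ is neither a periodic orbit nor a quasi-periodic attractor, it contains a summable complete orbit.

*Proof.* Lemma 2 applies on $\Lambda_0$ with infinite horizon. Lemmas 5 and 6 apply too, since $\Lambda_0$ is the limit set of each of its points. The shift is a minimal homeomorphism of the compact space of complete orbits in $\Lambda_0$. Call such an orbit $(p_n)$ a *front* if it has a neighborhood containing no orbit $(z_n)$ for which $z_0$ leads $p_0$.

*Step 1: leading is transitive on small subsets of $\Lambda_0$.* Suppose $y,z,w$ are within $\varepsilon$ of each other, $z$ leads $y$, and $w$ leads $z$ but not $y$. The vectors $z_k-y_k$, $w_k-z_k$, $y_k-w_k$ sum to zero. While the orbits are close, each of them either obeys (7) or satisfies $l_{y_k}(\cdot)\ge\kappa|\cdot|$. So all three have norm at most $C\varepsilon(\theta\lambda^2)^ka_k(y)$, and the orbits remain close forever. But once $y_k\prec z_k$, (4) gives a lower bound $c\lambda^{-k}a_k(y)$ with $c>0$. This contradicts $\theta\lambda^3<1$.

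*Step 2: a front exists.* Suppose not. If the shift were expansive, there would be a nonempty compact open set of orbits of small diameter. Each of its elements is led by another one. By openness and compactness, finitely many leaders suffice, and they contain a cycle. By Step 1 some point leads itself, which is impossible.

So, for every small $\varepsilon$, two distinct complete orbits stay within $\varepsilon$ at all times. Applying (5) from the remote past shows that they are ordered wherever they differ. We obtain $y\prec w$ in $\Lambda_0$ with forward orbits within $\varepsilon$.

As there is no front, points $z\in\Lambda_0$ leading $y$ exist arbitrarily near $y$. By openness and (7), one of them satisfies $z\prec w$ and stays within $\varepsilon$ of the orbit of $y$ until a time $k$ with $y_k\prec z_k\prec w_k$. It is trapped from then on. Repeating this insertion once gives the hypothesis of Lemma 6, a contradiction.

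*Step 3: a front $(p_n)$ is summable.* Suppose not. The weights of the segment $p_{-n},\dots,p_0$ in Lemma 4 are, up to bounded factors, proportional to $1/a_m(p_{-m})$, $m\le n$. The ratio of the largest weight to their sum tends to zero: use Lemma 5 for large $m$, and divergence for bounded $m$. Lemma 4 thus yields arcs whose maximal length tends to zero.

Given $\varepsilon$ and $D$, apply Lemma 3 with a larger value of $D$ and discard the first iterates of $z$. We obtain a point $z$ and distinct $i,j\ge D$ such that, for $m\in\{i,j\}$,
$$|z_k-p_{k-m}|\le\varepsilon\quad(0\le k\le m),\qquad p_0\prec z_m .$$
The points $p_{-i}$ and $p_{-j}$ are not level, since (7) would then produce a periodic point in $\Lambda_0$. Name them so that $p_{-j}$ leads $p_{-i}$.

We show by induction that $|p_{k-j}-p_{k-i}|\le CM\varepsilon$ for $0\le k\le i$. This is clear for $k\le j$. For $k>j$ we have $p_{k-j}\prec z_k$ by (O1). Either $p_{k-i}$ and $p_{k-j}$ are still unordered, and (7) applies, or $p_{k-i}\prec p_{k-j}\prec z_k$, and (O2) applies.

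Hence the orbit $(p_{n+i-j})_n$ is within $CM\varepsilon$ of $(p_n)$ for $-D\le n\le0$, and $p_{i-j}$ leads $p_0$. Letting $\varepsilon\to0$ and $D\to\infty$ contradicts the definition of a front. ∎

*Proof of Theorem 1.* Suppose that cases 1 and 2 fail. Then $\Lambda$ is infinite, because a finite limit set is a periodic orbit. We show that $\mathcal N$ is finite and that $\mathcal B=\mathcal N$, which gives (1).

*Step 1: periodic points of small exponent.* Let $p\in\mathcal B$ have period $q$ and exponent less than $\log\lambda$. Put $g=f^q$, and let $W$ be a small closed ball about $p$. Orbits that follow $p$ have $a_n=O(\lambda^{2n})$. By (5), two backward $g$-orbits in $W$ are therefore ordered wherever they differ.

In particular, the fixed points of $g$ in $W$ are linearly ordered. If three of them belonged to $\Lambda$, the outer two would trap the orbit of $\xi$ near the orbit of $p$. This is impossible for small $W$. After shrinking $W$, the only fixed point of $g$ in $\Lambda\cap W$ is $p$.

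Let $(y_n)$ be a complete orbit in $\mathcal B$ with $y_{-kq}\in W$ for all $k\ge0$. We claim that $y_0=p$. Otherwise, consecutive points $y_{-kq}$ are distinct and ordered, all in the same direction. So the distances $\delta_k=|y_{-kq}-y_{-(k+1)q}|$ have a finite sum. By (3), $1/a_{kq}(y_{-kq})\le\Delta\delta_k/\delta_0$ with $\Delta$ bounded. The orbit is summable and not periodic, contrary to Lemma 9.

It follows that points of $\mathcal B$ near enough to $p$ never leave $W$ under $g$. Otherwise, the last points before the first exit would accumulate at some $y_0\ne p$ as above. Combining the two facts gives:

(∗) *There is a neighborhood of $p$ such that every complete orbit in $\mathcal B$ that visits it at arbitrarily negative times is the periodic orbit of $p$.*

*Step 2: all points of $\mathcal B$ are periodic.* Otherwise $\mathcal B$ contains a nonperiodic complete orbit $(z_n)$. Let $\Lambda'$ be its set of limit points as $n\to-\infty$. By (∗), $\Lambda'$ has no periodic point of exponent less than $\log\lambda$. It is not expanding, since $(z_n)$ would then be summable. So it carries an ergodic measure of nonpositive exponent.

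Suppose it also carries one of positive exponent. Take $\varepsilon>0$ below that exponent and below $\log\lambda$. For $n\le0$ put $H(n)=-\log a_{-n}(z_n)-\varepsilon n$. Then
$$H(n+k)-H(n)=\log a_k(z_n)-\varepsilon k+O(1).$$
Arbitrarily far in the past, $H$ has arbitrarily large rises followed by arbitrarily large falls. Maximize $H$ between the start of such a rise and the end of such a fall. Since $H$ has bounded increments, the maximizing time is far from both ends.

Shifting these times to zero and taking a limit gives a complete orbit $(y_n)$ in $\Lambda'$ with
$$a_k(y_{-k})\ge e^{\varepsilon k}/C,\qquad a_k(y_0)\le Ce^{\varepsilon k}\qquad(k\ge0).$$
It is summable, hence periodic by Lemma 9, and its exponent is at most $\varepsilon$. This was excluded.

All exponents on $\Lambda'$ are therefore nonpositive, and $a_n\le M\lambda^n$ there. A minimal subset of $\Lambda'$ is not periodic. Nor is it a quasi-periodic attractor, which would attract the orbit of $\xi$. Lemma 10 now contradicts Lemma 9.

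*Step 3: $\mathcal N$ is finite and $\mathcal B=\mathcal N$.* By (2), $a_n$ is bounded above and away from zero on a neutral periodic orbit. Following that orbit for a long time makes $b_t$ large, so $\mathcal N\subseteq\mathcal B$. By (∗) and Step 2, the points of $\mathcal N$ are isolated in $\mathcal B$. Thus $\mathcal B^+=\mathcal B\setminus\mathcal N$ is compact and invariant. Its ergodic measures are periodic, with positive exponents by Lemma 5. So it is expanding.

Choose $n_1$ and an open set $V\supseteq\mathcal B^+$ on which $a_{n_1}$ exceeds twice the constant in (2). No neutral orbit lies entirely in $V$, and $\mathcal B\setminus V$ is compact and discrete. Hence $\mathcal N$ is finite. Shrink $V$ so that its closure avoids $\mathcal N$.

Suppose $x_t\in V$ and $b_t$ exceeds a large threshold. Then $t\ge n_1$ and $x_{t-n_1}\in V$: as $b_t\to\infty$, any limit of such points lies in $\mathcal B$ and is mapped by $f^{n_1}$ into $\overline V$, so it lies in $\mathcal B^+$. Also $b_t\le C^{n_1}+b_{t-n_1}/2$, so $b_{t-n_1}\ge b_t$. The argument can be repeated indefinitely, which is absurd. Therefore $\mathcal B^+=\emptyset$.

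*Step 4: consequences of (1).* Let $S_t=\sum_{m\le t}a_m$. When $b_t\le B$, we have $S_{t-1}\le(1-1/B)S_t$ and $a_t\ge S_t/B$. As $\Lambda\ne\mathcal N$, this happens infinitely often for some $B$, and $a_t\to\infty$ along these times. Lemma 1(a) transfers the growth to cone vectors.

Let $\mu$ be ergodic with $\mu(\mathcal N)=0$, and choose $\mathcal U$ with $\mu(\overline{\mathcal U})<1$. By (1), (2) and continuity, $\sum_{m\le n}a_m(y)\le CBa_n(y)$ whenever $y\in\Lambda$ and $y_n\notin\overline{\mathcal U}$. For $\mu$-almost every $y$ these times have positive frequency. The sums then grow exponentially, so the exponent is positive.

If $\mathcal N=\emptyset$, all exponents are positive and $\Lambda$ is expanding. A quasi-periodic attractor has no periodic point and is not expanding, so the three cases are exclusive. ∎

*Proof of Theorem 2.* Let $Z$ range over the finite unions of closed balls with rational centers and radii in the ambient Euclidean space. In the original manifold $\mathcal X$, consider the countably many closed sets
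$$E_{Z,m}=\{x:\ f^t(x)\in Z\text{ for all }t\ge m\}.$$
Cover $\mathcal X$ by countably many charts whose first coordinate lines are conal. Let $\mathcal T$ consist of the points that, along their first coordinate line in one of these charts, are density points of every $E_{Z,m}$ containing them. This set has full measure by the theorems of Lebesgue and Fubini. It is residual because the boundaries of the $E_{Z,m}$ are nowhere dense.

Let $\xi\in\mathcal T$ have a precompact orbit, and let $\gamma$ be that coordinate line, with unit speed and $\gamma(0)=\xi$. Suppose $x_t\to y$ along times $t\to\infty$ with $b_t\le B$. As in Step 4 above, $a_t\to\infty$ along them. By (6), for each fixed $n$ the conal curves
$$s\mapsto f^{t-n}\big(\gamma(s/a_t)\big),\qquad|s|\le\sigma_0/B,$$
have speeds bounded above and away from zero. Along a diagonal subsequence they converge to conal arcs $\gamma_n$, with $f^n\circ\gamma_n=\gamma_0$ and $\gamma_0(0)=y$.

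If $\Lambda\subseteq\operatorname{int}Z$, then $\xi\in E_{Z,m}$ for some $m$. By density, the measure of the parameters $s$ at which these curves lie outside $Z$ tends to zero. So $\gamma_n$ lies in every such $Z$, hence in $\Lambda$. Thus $y$ lies on a Perron–Frobenius arc of $\Lambda$.

In case 3 of Theorem 1 this applies to every $y\in\Lambda\setminus\mathcal N$, and Lemma 7(a) gives the remaining claims. If $\Lambda$ were a periodic orbit of positive exponent, $b_t$ would be bounded, and the finite set $\Lambda$ would contain an arc. ∎

*Proof of Corollary 1.* The first item is immediate. For the second, a quasi-periodic attractor consists of closed conal curves, so only case 3 of Theorem 2 has to be excluded.

In that case $\Lambda$ contains arbitrarily long unit-speed curves $\gamma$ with deep derivative. By compactness, we can find one with $\gamma(s')$ arbitrarily near $\gamma(s)$ for some $s'\ge s+r$. The vector $\gamma(s+r/2)-\gamma(s)$ lies in all nearby cones with a fixed margin. So the segment from $\gamma(s')$ to $\gamma(s+r/2)$ is conal and closes the curve. The image of this loop under $f$ is a closed conal curve in the original manifold. ∎

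### C. Proofs of Section V

*Proof of Corollary 2.* Let $\mathcal C$ be a compact neighborhood of the closure of the whole trajectory. Let $\Lambda$ be the limit set under $f=\psi_T$, so that $\Omega=\bigcup_{0\le t\le T}\psi_t(\Lambda)$.

If $\Lambda$ is expanding, the stated estimate follows from Lemma 1(a). For $\xi\in\mathcal T$, Theorem 2 then gives the remaining claims, since $\mathcal N=\emptyset$ and $\psi_t$ maps conal arcs to conal arcs.

If $\Lambda$ is a quasi-periodic attractor, then for small $t$ the set $\psi_t(\Lambda)$ is near $\Lambda$ and is mapped onto itself by $f$. Uniform attraction gives $\psi_t(\Lambda)\subseteq\Lambda$. Since $F$ has no zero there, $\Lambda$ is a closed trajectory.

By Theorem 1, it remains to treat the case where $\Lambda$ meets a closed trajectory, or contains an equilibrium, of nonpositive exponent. For a closed trajectory, the monodromy has spectral radius one and a strictly positive power. By the Perron–Frobenius theorem, the multiplier one is simple and the others lie in the open unit disc. The trajectory is thus an exponentially attracting limit cycle, and it equals $\Omega$.

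Finally, let $p\in\Lambda$ be an equilibrium of nonpositive exponent, and suppose $\Omega\ne\{p\}$. Then case 3 of Theorem 1 holds and $p\in\mathcal N$. Take an arbitrarily small ball $W$ as in Step 1 of its proof. The orbit of $\xi$ accumulates at $p$ and leaves $W$ infinitely often. So $\Lambda\cap W$ contains a backward orbit $(y_{-k})$ with $y_0\ne p$, and $F(y_0)\ne0$ by the choice of $W$.

Since $F(y_0)=\partial f^k(y_{-k})F(y_{-k})$ for all $k$, Lemma 1(c) shows that one of $\pm F(y_0)$ is deep. Reversing the cones if necessary, take the plus sign. The velocity along the trajectory of $\xi$ then enters the cone field, and is deep from some time on.

This trajectory runs inside $W$ from the boundary of $W$ to points arbitrarily near $p$. So one of its points $x$ on that boundary satisfies $x\prec p$. Also $x\prec f(x)$, because $W$ is small. By (O1) and (O2), $x\prec f^n(x)\prec p$ and $|f^n(x)-p|\le|x-p|/\kappa$ for all $n\ge1$. As $W$ is arbitrarily small, $\Omega=\{p\}$, a contradiction. ∎
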